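# Moment kernels on voxel grids: a sharp $R^{2/3}$ limit on the order of rotation equivariance in three or more dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

Moment kernels describe every convolution kernel on $\mathbb R^d$ that is equivariant to rotations and reflections. Once sampled on a grid they are only approximately equivariant, and it is natural to ask how much larger kernels and better radial interpolation can help. We answer this question for the order at which the equivariance error of one linear layer vanishes with the voxel size. In every dimension $d\ge3$, a rank-$r$ moment kernel supported in a ball of radius $R$, sampled at all grid points and nonzero somewhere off its center, has order at most $r+CR^{2/3}$. The constant is absolute and the radial functions are arbitrary. For fixed rank, a construction attains this bound up to a constant factor. Order $N$ therefore costs radius $\Theta(N^{3/2})$, while stencils with only the symmetries of the grid need radius at most $N$. The bound fails in 2D. Its proof shows that lattice spheres impose independent conditions on polynomials of low degree, using modular forms modulo 2.

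## 1 Introduction

Equivariant convolutions are usually derived in the continuum and then discretized. Fang, Schlamowitz, Bennecke and Tward [1] show that every $O(d)$-equivariant kernel between tensor fields is a *moment kernel*, built from radial functions, coordinates and Kronecker deltas. They interpolate the radial functions onto a grid, and leave open how interpolation and kernel size affect equivariance at angles that do not preserve the grid.

Several lines of work treat nearby questions. Steerable layers have been discretized by finite differences [2], and the equivariance error of interpolation-based layers has been bounded above [3]. Stencils with rotation-invariant moments are used in lattice Boltzmann methods [4, 5]. With positive weights they are Euclidean designs [6], and individual lattice spheres have been studied as designs through theta series [7]. When the weights are unrestricted, polynomial interpolation gives order $N$ with radius linear in $N$. We know of no earlier superlinear lower bound for radial weights.

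A sampled moment kernel has a constraint that grid symmetry does not impose. For example, a scalar kernel must give the same weight to $(3,0,0)$ and $(2,2,1)$. Here we determine the cost of this constraint: for $d\ge3$ and fixed rank, the radius needed for order $N$ is $\Theta(N^{3/2})$. The lower bound covers every way of choosing or interpolating the radial functions.

Our main tool is the work of Nicolas and Serre on modular forms modulo 2 [8, 9]. They identified the forms spanned by certain binary theta series [9, §§8–9], and we prove a quantitative ternary counterpart. Their theory has also recently been applied to half-integral weight forms and central $L$-values [10]. Our matching construction uses Nesterenko's multiplicity estimate [11].

## 2 Sampled moment kernels

We define the order of equivariance (§2.1), determine its optimal growth (§2.2), and explain the exponent (§2.3).

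### 2.1 Order of equivariance

**Definitions.** A *stencil* of rank $r$ and radius $R$ is a map $k:\mathbb Z^d\to(\mathbb R^d)^{\otimes r}$ that vanishes for $|x|>R$. It is *nontrivial* if $k(x)\ne0$ for some $x\ne0$. It is a *sampled moment kernel* if
$$k(x)=\sum_\sigma f_\sigma(|x|)\,B_\sigma(x)\qquad\text{for all }x\in\mathbb Z^d .$$
As in [1], $\sigma$ runs over sets of disjoint pairs of the $r$ indices. The tensor $B_\sigma$ has a Kronecker delta for each pair and a coordinate of $x$ for each remaining index. The $f_\sigma$ are arbitrary real functions. When $r=0$ we call $k$ *radial*.

We say that $k$ is *equivariant to order $N$* if its moments
$$\mathsf m_j(k)=\sum_x k(x)\otimes x^{\otimes j},\qquad 0\le j\le N,$$
are $O(d)$-invariant. For scalar $k$, this means
$$\sum_x k(x)\big(p(gx)-p(x)\big)=0\qquad\text{for all } g\in O(d)\text{ and polynomials with }\deg p\le N. \tag{1}$$

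**Relation to equivariance error.** With voxel size $h$, the layer acts by $\Phi_hu(y)=\sum_xk(x)\,u(y-hx)$, contracting the input indices. For smooth $u$, the coefficient of $h^j$ in its Taylor expansion is the contraction of $(-1)^j\mathsf m_j(k)/j!$ with $\nabla^ju(y)$. Thus order $N$ holds exactly when
$$\Phi_h(g\cdot u)(y)-(g\cdot\Phi_hu)(y)=O(h^{N+1})$$
for every smooth $u$, every $y$, and every $g\in O(d)$.

**The $3\times3\times3$ case.** Give faces, edges and corners the scalar weights $w_1,w_2,w_3$. Order 3 is automatic. Order 5 holds exactly when $\sum kx_1^4=3\sum kx_1^2x_2^2$, that is, when $w_1=2w_2+8w_3$. Order 6 also requires the moments of $x_1^6$, $x_1^4x_2^2$, $x_1^2x_2^2x_3^2$ to be in ratio $15:3:1$, which forces $w_1=w_2=w_3=0$.

### 2.2 The optimal order

**Theorem 2.1 (Limit on the order; proved in Appendices A and B).** *There is an absolute constant $C$ with the following property. If $d\ge3$ and a nontrivial sampled moment kernel of rank $r$ and radius $R$ is equivariant to order $N$, then*
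$$N\le r+CR^{2/3}.$$

**Theorem 2.2 (Matching construction; proved in Appendix C).** *There is an absolute constant $C'$ with the following property. Let $d\ge2$, $r\ge0$ and $N\ge1$. For $0\le j\le N$, let $A_j$ be an $O(d)$-invariant tensor of rank $r+j$, symmetric in its last $j$ indices. Then some sampled moment kernel $k$ of radius $C'N^{3/2}$ has $\mathsf m_j(k)=A_j$ for all $j\le N$.*

For example, the $A_j$ can be the moments of any continuous, compactly supported equivariant kernel. Taking $A_1\ne0$ for odd $r$, or $A_2\neq0$ for even $r$, makes $k$ nontrivial. So for $d\ge3$ and fixed $r$, the best order is $\Theta(R^{2/3})$ as $R\to\infty$.

**Grid symmetry alone.** The points $x\in\mathbb Z_{\ge0}^d$ with $\sum_ix_i\le N$ form an interpolation set for polynomials of degree at most $N$. Hence they support a stencil with moments $A_0,\dots,A_N$. Averaging it over signed coordinate permutations preserves these moments and gives a grid-equivariant stencil of radius $N$.

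**The plane.** By Landau's theorem, the number of sums of two squares up to $R^2$ has order $R^2/\sqrt{\log R}$. Condition (1) imposes $O(N^2)$ homogeneous linear equations on their weights. A nontrivial radial solution therefore exists with $R=O(N(\log N)^{1/4})$, so Theorem 2.1 fails for $d=2$.

*Table 1: Smallest radius of a nontrivial scalar stencil of order $N$.*

| Stencil | Dimension | Radius |
|---|---|---|
| Grid-equivariant | $d\ge2$ | $O(N)$ |
| Sampled moment kernel | $d=2$ | $O(N(\log N)^{1/4})$ |
| Sampled moment kernel | $d\ge3$ | $\Theta(N^{3/2})$ |

### 2.3 Where the exponent comes from

A radial stencil in 3D has about $R^2$ weights, one for each *shell* $\{x\in\mathbb Z^3:|x|^2=n\}$. Order $N$ imposes about $N^3$ equations. This suggests the exponent $2/3$, but the equations could be highly dependent, and a single dependence among the shells could give a better stencil. The next statement excludes this.

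Let $\mathcal G_5$ consist of the six rotations about coordinate axes whose angle has cosine $-3/5$. Their matrices have entries in $\frac15\mathbb Z$.

**Proposition 2.3 (Detecting sets of shells; proved in Appendix B).** *There is an absolute constant $C_0\ge1$ with the following property. Let $E$ be a nonempty set of integers in $[1,M]$, each congruent to $1,2,3,5$ or $6$ modulo $8$. Then there is a sum $p$ of products $\binom{x_1}{n_1}\binom{x_2}{n_2}\binom{x_3}{n_3}$, each of degree at most $C_0M^{1/3}$, such that*
$$\sum_{x\in\mathbb Z^3,\ |x|^2\in E}\ \sum_{g\in\mathcal G_5}\big(p(gx)-p(x)\big)$$
*is a rational number with odd numerator and denominator.*

Appendix A passes from this parity statement to real weights, all shells, all ranks and all $d\ge3$.

## 3 Discussion

**Summary.** Moment kernels are complete in the continuum, but sampling them is not the most economical way to obtain high-order equivariance. In 3D, order $N$ requires a ball containing $\Theta(N^{9/2})$ voxels, against $O(N^3)$ when weights may vary within a shell.

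**Limitations.** The results concern one linear layer and exact orders of convergence. They give no lower bound on the error at a fixed voxel size, which can be very small for smooth profiles. The constants are large, so the comparison is asymptotic. Theorem 2.1 assumes that whole shells are sampled. This includes the $3\times3\times3$ kernels of [1], but excludes larger kernels whose nonzero outer shells are cropped by a cube. We do not determine the optimal radius in 2D.

**Broader impact.** For large 3D kernels, no change of radial interpolation can recover the linear relation between order and radius. Recovering it within one layer requires departing from the moment kernel form on the grid.

## A Proof that the order is at most $r+CR^{2/3}$

We deduce Theorem 2.1 from Proposition 2.3. Write $v_2$ for the 2-adic valuation and $\mathbb Z_2$ for the 2-adic integers.

### A.1 The scalar case in 3D

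Let $k(x)=f(|x|^2)$ be nontrivial and equivariant to order $N$. We use (1) only for $g\in\mathcal G_5$. These conditions form a rational linear system in the values $f(n)$, where $1\le n\le R^2$ is a sum of three squares. We may therefore replace $f$ by a nonzero rational solution.

For each $b\ge0$, put
$$u_b=\min\{v_2(f(n)):v_2(n)=b\},$$
and discard those $b$ for which $u_b$ is infinite. Fix a remaining $b$ and set
$$a=\lfloor b/2\rfloor,\qquad D_b=C_0(R/2^a)^{2/3}\ge1,\qquad E_b=\{n/4^a:\ v_2(n)=b,\ v_2(f(n))=u_b\}.$$
If $4^a$ divides $|x|^2$, then $x\in2^a\mathbb Z^3$. So $E_b$ consists of sums of three squares not divisible by 4, and Proposition 2.3 applies with $M=R^2/4^a$.

Let $p$ be the resulting polynomial and put $P=\sum_{g\in\mathcal G_5}(p\circ g-p)$. Then $P$ has degree at most $D_b$ and maps $\mathbb Z_2^3$ into $\mathbb Z_2$. Its coefficients have valuation at least $-D_b$, since $v_2(n!)\le n$.

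Put $S=(N-C_0R^{2/3})/2$, which we may assume positive. For integers $1\le s\le S$, condition (1) gives
$$\sum_{x\ne0}f(|x|^2)\,|x|^{2s}P(x/2^a)=0. \tag{2}$$
Group the terms by $b'=v_2(|x|^2)$.

- The terms with $b'=b$ have a sum of valuation exactly $u_b+sb$, by the choice of $P$.
- Each term with $b'>b$ has valuation at least $u_{b'}+sb'$.
- Each term with $b'<b$ has valuation at least $u_{b'}+sb'-2D_b(b-b')$, because the coordinates of $x/2^a$ have valuation at least $-(b-b')$.

Suppose that $b$ minimizes $u_b+sb$ for all real $s$ in an interval $[\alpha,\beta]\subset[0,S]$ of length greater than $2D_b+1$. Take $s=\lfloor\alpha\rfloor+1$. Then
$$(u_{b'}+sb')-(u_b+sb)\ \ge\ \begin{cases}(s-\alpha)(b'-b)>0,&b'>b,\\(\beta-s)(b-b')>2D_b(b-b'),&b'<b.\end{cases}$$
The first group thus has strictly smaller valuation than all other terms, contradicting (2).

The intervals on which the various $b$ are minimizers cover $[0,S]$. Hence
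$$S\le\sum_b3D_b\le6C_0R^{2/3}\sum_{a\ge0}2^{-2a/3}\le17C_0R^{2/3}.$$
This gives $N\le C_1R^{2/3}$ with $C_1=35C_0$.

### A.2 Higher dimensions

Let $k=f(|x|^2)$ on $\mathbb Z^4$ have order $N>C_1R^{2/3}+2$. The stencils
$$k_j(x)=\sum_{t\in\mathbb Z}t^{2j}f(|x|^2+t^2),\qquad x\in\mathbb Z^3,\quad j=0,1,$$
are radial and have order $N-2$. By §A.1 they vanish off the origin.

Suppose $f(m)\ne0$ for some $m$ not divisible by 8, and take the largest such $m$. We choose $x$ by the three-square theorem. If $m\equiv1,2,3,5,6\pmod 8$, take $|x|^2=m$. If $m\equiv4,7\pmod 8$, take $|x|^2=m-1$. In both cases $|x|^2+t^2$ is never divisible by 8. Maximality gives $k_0(x)=f(m)$ in the first case and $k_1(x)=2f(m)$ in the second, a contradiction.

So $k$ is supported where $8$ divides $|x|^2$, and hence on $2\mathbb Z^4$. The stencil $k(2x)$ is radial, has order $N$, and has radius $R/2$. Repeating the argument shows that $k$ is trivial.

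For $d\ge5$, sum a nontrivial radial stencil over its last $d-4$ coordinates. The result is radial on $\mathbb Z^4$ and has order $N$. It is nontrivial, because the weight of the outermost nonzero shell is unchanged and every positive integer is a sum of four squares.

### A.3 Arbitrary rank

We may assume $N\ge r$. Each scalar stencil $k_\sigma(x)=\langle k(x),B_\sigma(x)\rangle$ is radial. Its $j$th moment is a contraction of $\mathsf m_{j+\deg B_\sigma}(k)$, so it has order $N-r$. Since $k(x)$ lies in the span of the $B_\sigma(x)$, some $k_\sigma$ is nontrivial. Therefore $N-r\le C_1R^{2/3}+2$. As $R\ge1$, Theorem 2.1 follows with $C=C_1+2$. ∎

## B Proof that polynomials of low degree detect every set of shells

We first detect sets of integers using low powers of a single power series $\Delta$ (§B.2). We then express those powers as shell sums of functions with a short period (§§B.3–B.5).

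### B.1 Modular forms modulo 2

Write $[q^n]F$ for a coefficient of a series $F$, taken to be zero for nonintegral $n$. For modular forms, $q=e^{2\pi iz}$, $\eta$ is Dedekind's function, and $E_2,E_4,E_6$ are the Eisenstein series with constant term 1. The modular discriminant reduces modulo 2 to
$$\Delta=\sum_{m\ge0}q^{(2m+1)^2}\in\mathbb F_2[[q]].$$
All exponents in $\Delta^j$ are congruent to $j$ modulo 8. For odd $c$, let $\mathcal F_c$ be the span of the $\Delta^j$ with $j>0$ and $j\equiv c\pmod8$. For an odd prime $\ell$, the Hecke operator is given by
$$[q^n]T_\ell F=[q^{\ell n}]F+[q^{n/\ell}]F .$$
These operators commute, map $\mathcal F_c$ to $\mathcal F_{\ell c}$, and do not raise the degree in $\Delta$ [8, §2]. We use two results of Nicolas and Serre [8, Theorem 5.1 and §4.1].

- **(NS1)** For every nonzero $F\in\mathcal F_c$, there are $i,j\ge0$ with $T_3^iT_5^jF=\Delta$.
- **(NS2)** If $m>0$ is odd and $i+j\ge\frac32\sqrt m$, then $T_3^iT_5^j\Delta^m=0$.

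**Lemma B.1.** *Let $G$ be a modular form of even weight $w$ on $\Gamma_0(2^e)$, $e\ge1$, with integer coefficients. Modulo 2, it is a polynomial in $\Delta$ of degree at most $w2^e/8$.*

*Proof.* For $e\ge2$, the operator $U:\sum a_nq^n\mapsto\sum a_{2n}q^n$ lowers the level from $2^e$ to $2^{e-1}$ [12, Lemma 1]. Also $U(G^2)\equiv G\pmod 2$. So $G$ is congruent to an integral form of weight $W=w2^{e-1}$ on $\Gamma_0(2)$.

That space has the classical basis $A^{W/2-2i}B^i$, $0\le i\le W/4$, where
$$A=2E_2(2z)-E_2(z)\equiv1,\qquad B=\eta(2z)^{16}/\eta(z)^8\equiv\Delta\pmod 2 .$$
The $i$th basis element has integer coefficients and begins with $q^i$. Integral forms are therefore integer combinations of the basis. ∎

### B.2 Powers of $\Delta$ on an arithmetic progression

**Lemma B.2.** *Let $L\ge8$ be a power of two and let $a$ be odd. Let $E$ be a nonempty set of integers in $[1,M]$, all congruent to $a$ modulo $L$. Then some $j\equiv a\pmod8$ with $1\le j\le8M/L+6L^2$ satisfies*
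$$\sum_{m\in E}[q^m]\Delta^j=1 .$$

*Proof.* For a series $F$, let $F_b$ be the part whose exponents are congruent to $b$ modulo $L$.

**Symmetric functions of the parts.** Let $F\in\mathcal F_c$ have degree $e$. Since $E_4\equiv1\pmod 2$, it lifts to an integral level-one form $H$ of weight $12e$. We have
$$H_b(z)=\frac1L\sum_{s\bmod L}\exp(-2\pi ibs/L)\,H(z+s/L).$$
If $\gamma\in\Gamma_0(L^2)$ has diagonal entries $\alpha,\delta$, then
$$\begin{pmatrix}1&s/L\\0&1\end{pmatrix}\gamma\begin{pmatrix}1&-\delta^2s/L\\0&1\end{pmatrix}\in SL_2(\mathbb Z).$$
It follows that $H_b|\gamma=H_{\alpha^2b}$. Thus $\gamma$ permutes the $L/8$ parts with $b\equiv c\pmod8$. By Lemma B.1, the $i$th elementary symmetric function of the corresponding $F_b$ is a polynomial in $\Delta$ of degree at most $\frac32ieL^2$.

**Degrees of the parts.** Extend the valuation $-\deg$ from $\mathbb F_2(\Delta)$ to its algebraic closure in $\mathbb F_2((q))$. The extended degree is additive on products and satisfies $\deg(F+G)\le\max(\deg F,\deg G)$. For $F=\Delta$, the preceding bounds on symmetric functions give $\deg\Delta_b\le\frac32L^2$, for every power of two $L\ge8$.

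Define $\partial_iF=\sum_n\binom ni([q^n]F)\,q^n$. By Lucas's theorem, the functions $n\mapsto\binom ni\bmod2$ with $i<L$ form a basis of the $L$-periodic functions. Hence $\partial_i\Delta\in\{0,\Delta\}$ for $i<8$. For $i\ge8$, it is a sum of parts of $\Delta$ for a modulus at most $2i$. In all cases $\deg\partial_i\Delta\le1+6i^2$. Vandermonde's identity gives
$$\partial_i\Delta^j=\sum_{i_1+\dots+i_j=i}\partial_{i_1}\Delta\cdots\partial_{i_j}\Delta,$$
so $\deg\partial_i\Delta^j\le j+6i^2$. Consequently
$$\deg F_b\le\deg F+6L^2\qquad\text{for }F\in\mathbb F_2[\Delta]. \tag{3}$$

**No part vanishes.** Let $F\in\mathcal F_c$ have $[q^n]F=1$, and let $b\equiv c\pmod8$. Choose an odd $u$ with $nu^2\equiv b\pmod L$. As $\ell$ varies, $T_\ell F$ takes finitely many values. Dirichlet's theorem therefore gives distinct primes $\ell,\ell'\equiv u\pmod L$, not dividing $n$, with $T_\ell F=T_{\ell'}F$. Comparing coefficients of $q^{n\ell}$ gives
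$$[q^{n\ell^2}]F+1=[q^{n\ell\ell'}]F.$$
Both exponents are congruent to $b$ modulo $L$, so $F_b\ne0$.

Since $\Delta^L$ is a series in $q^L$, multiplication by it commutes with taking parts. Let $F$ be any nonzero Laurent polynomial in $\Delta$ with exponents congruent to $c$ modulo 8. Then (3) still holds, and $\prod_{b\equiv c\,(8)}F_b$ is a nonzero Laurent polynomial in $\Delta$.

**Counting poles.** Expand $G=\sum_{m\in E}q^{-m}$ as a Laurent series $\sum_jc_j\Delta^{-j}$. Since $d\Delta=\Delta\,dq/q$, invariance of formal residues under change of parameter gives
$$c_j=\operatorname{Res}\big(G\Delta^{j-1}d\Delta\big)=\sum_{m\in E}[q^m]\Delta^j .$$
In particular, $c_j=0$ unless $j\equiv a\pmod8$.

The Laurent polynomial $F=\sum_{j\ge1}c_j\Delta^{-j}$ has the same polar part as $G$, so it is nonzero. Its degree is $-J$, where $J$ is the least positive $j$ with $c_j=1$. Among its parts only $F_{-a}$ has a pole, of order at most $M$. For $\Pi=\prod_{b\equiv-a\,(8)}F_b$ we obtain
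$$-M\le\operatorname{ord}_q\Pi\le\deg\Pi\le\frac L8\,(6L^2-J).$$
This is the required bound on $J$. ∎

### B.3 Shell sums are polynomials in $\Delta$

Fix $\varepsilon\in\{1,2\}$ and $c\in\{1,3,5,7\}$ with $(\varepsilon,c)\ne(1,7)$. Let $K\ge16$ be a power of two. Let $\mathbb P_K$ be the set of vectors in $(\mathbb Z/K)^3$ having an odd coordinate, taken up to odd scalar multiples. For $\varphi:\mathbb P_K\to\mathbb F_2$, define
$$\theta_\varphi=\sum_{m\equiv c\,(8)}q^m\sum_{\pm x\in\mathbb Z^3,\ |x|^2=\varepsilon m}\varphi(x),$$
where each pair $\pm x$ is counted once.

Let $\mathcal G_3$ consist of the four half-turns about the diagonals $(1,\pm1,\pm1)$. For $\ell=3,5$, put $H_\ell\varphi=\sum_{g\in\mathcal G_\ell}\varphi\circ g$. These rotations act on $\mathbb P_K$ because their denominators are odd. The second assertion below is Eichler's commutation relation modulo 2.

**Lemma B.3.** *We have $\theta_\varphi\in\mathcal F_c$, and $\theta_{H_\ell\varphi}=T_\ell^2\theta_\varphi$ for $\ell=3,5$.*

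*Proof.* For $y\in\mathbb Z^4$, the series $\vartheta_y=\sum_{x\equiv y\,(K)}q^{|x|^2}$ is a modular form of weight 2. It satisfies $\vartheta_y|\gamma=\vartheta_{\alpha y}$ when $\gamma\in\Gamma_0(4K^2)$ has upper left entry $\alpha$ [13, §4.9].

Lift $\varphi$ to a $\{0,1\}$-valued function $\tilde\varphi$ on $\mathbb Z^3$, set to zero unless $|x|^2\equiv\varepsilon c\pmod{8\varepsilon}$. It is $K$-periodic and invariant under odd scalars. Hence
$$\frac12\sum_{x\in\mathbb Z^3,\ t\in\mathbb Z}\tilde\varphi(x)\,q^{|x|^2+t^2}$$
is an integral form on $\Gamma_0(4K^2)$. Since $\sum_tq^{t^2}\equiv1$, its reduction is $\theta_\varphi(q^\varepsilon)=\theta_\varphi^\varepsilon$. By Lemma B.1 this is a polynomial in $\Delta$. If $\varepsilon=2$, it has only even powers of $q$, hence only even powers of $\Delta$, and we can take its square root. The exponents of $\theta_\varphi$ then place it in $\mathcal F_c$.

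For $y\in\mathbb Z^3$ with $|y|^2=\ell^2\varepsilon m$, let $\nu(y)$ count the $g\in\mathcal G_\ell$ with $y\in\ell g\mathbb Z^3$. Then
$$[q^m]\theta_{H_\ell\varphi}=\sum_{\pm y}\nu(y)\varphi(y).$$
We first check that $\nu(y)=1$ when $y\notin\ell\mathbb Z^3$.

- For the half-turn about a diagonal $w$, the condition is $2(w\cdot y)w\equiv3y\pmod9$. This forces $y\equiv\pm w\pmod3$, which holds for exactly one diagonal. Choose the sign of $w$ so that $y=w+3z$. Then $9\mid|y|^2$ gives $w\cdot y\equiv6\pmod9$, and the condition holds.
- For the two rotations in $\mathcal G_5$ about the first axis, $5g\mathbb Z^3=5\mathbb Z\oplus(1\pm2i)^2\mathbb Z[i]$. Exactly one coordinate of $y$, say the first, is divisible by 5. Exactly one of $(1\pm2i)^2$ then divides $y_2+iy_3$.

For $y=\ell z$, the same descriptions show that $\nu(y)$ counts the isotropic lines in $\mathbb F_\ell^3$ orthogonal to $z$. This number is $\ell+1$ if $z\equiv0$, is 1 if $z$ is nonzero and isotropic, and is 0 or 2 otherwise. Thus in all cases
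$$\nu(y)\equiv1+\mathbf 1[y\in\ell\mathbb Z^3,\ \ell\nmid m]+\mathbf 1[y\in\ell^2\mathbb Z^3]\pmod2 .$$
Writing $a_m=[q^m]\theta_\varphi$, we obtain
$$[q^m]\theta_{H_\ell\varphi}=a_{\ell^2m}+\mathbf 1[\ell\nmid m]\,a_m+a_{m/\ell^2}=[q^m]T_\ell^2\theta_\varphi .\qquad∎$$

### B.4 The rotation sums satisfy no relation of low order

**Lemma B.4.** *There are absolute constants $K_0,\kappa$ with the following property. If $K\ge K_0$ and $P\in\mathbb F_2[X,Y]$ contains a monomial $X^iY^j$ with $4i+3j+\kappa<K/16$, then $P(T_3^4,T_5^2)\theta_\varphi\ne0$ for some $\varphi$.*

*Proof.* **A group of 2-adic rotations.** For $w\in\mathbb Z_2^3$, let $\rho(w)$ be conjugation by the quaternion $1+2w$. Then
$$\rho(w)x=x+\frac{4\,w\times x+8\,w\times(w\times x)}{1+4|w|^2},\qquad
\rho(w)\rho(w')=\rho\!\left(\frac{w+w'+2\,w\times w'}{1-4\,w\cdot w'}\right). \tag{4}$$
Let $\Gamma=\rho(\mathbb Z_2^3)$. Squaring corresponds to $w\mapsto2w/(1-4|w|^2)$, which is twice an isometry of $\mathbb Z_2^3$. Hence $\Gamma$ is torsion-free, and for each power of two $Q$ its $Q$th powers form $\rho(Q\mathbb Z_2^3)$. The group law is commutative modulo 4, so commutators are fourth powers. Thus $\Gamma$ is a uniform pro-2 group of dimension three [14, Theorem 4.5].

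Let $\Lambda=\mathbb F_2[[\Gamma]]$ be its completed group algebra, with augmentation ideal $I$. Let $g_1,g_2,g_3$ be the images under $\rho$ of the standard basis, and put $t_i=g_i-1$. By Lazard's theorem [14, Theorem 7.24],
$$\bigoplus_nI^n/I^{n+1}=\mathbb F_2[t_1,t_2,t_3].$$
We have $\rho(w)-1\equiv w\cdot t\pmod{I^2}$ and $\gamma^Q-1=(\gamma-1)^Q\in I^Q$. In particular, $\Lambda/I^4$ is commutative, and $\rho(w)$ modulo $I^4$ depends only on $w$ modulo 4.

**Leading terms of the rotation sums.** Put $h_\ell=\sum_{g\in\mathcal G_\ell}g$, $s_1=t_1+t_2+t_3$, and $s_2=t_1t_2+t_1t_3+t_2t_3$. Since $\mathcal G_5=\{g_i^{\pm1}\}$,
$$h_5=\sum_i\frac{t_i^2}{1+t_i}\equiv s_1^2+t_1^3+t_2^3+t_3^3\pmod{I^4}. \tag{5}$$

Let $g_0$ be the half-turn about $(1,1,1)$. Quaternion multiplication gives $g_0h_3=1+\gamma_1+\gamma_2+\gamma_3$, where
$$\gamma_1=\rho(0,1,-1),\qquad\gamma_2=\rho(-1,0,1),\qquad\gamma_3=\rho(1,-1,0).$$
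By (4), $\gamma_1\gamma_2\gamma_3\equiv\rho(2,2,2)\equiv1+s_1^2\pmod{I^3}$. Put $\alpha=\gamma_1-1$ and $\beta=\gamma_2-1$, whose leading terms are $t_2+t_3$ and $t_1+t_3$. Solving for $\gamma_3$ gives
$$g_0h_3\equiv\alpha^2+\alpha\beta+\beta^2+s_1^2\equiv s_2\pmod{I^3}.$$
The same calculation applies to $h_3g_0=1+\sum_i\gamma_i^{-1}$. Therefore $h_3^2=(h_3g_0)(g_0h_3)$ lies in $\Lambda$, and
$$h_3^2\equiv s_2^2\pmod{I^5}. \tag{6}$$

**The action on one orbit.** Choose $v\in\mathbb Z^3$ with $|v|^2=\varepsilon c$. Put $\tau=\rho(v)$ and $\mathcal W=\Lambda/\Lambda(\tau-1)$. Since the graded ring of $\Lambda$ is a domain,
$$\bigoplus_nI^n\mathcal W/I^{n+1}\mathcal W=\mathbb F_2[t_1,t_2,t_3]/(v\cdot t),$$
a polynomial ring in two variables. Up to a permutation of the variables, the leading terms of $h_3^2$ and $h_5$ act on it by multiplication as follows.

| $v\cdot t$ | $h_3^2$ | $h_5$ |
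|---|---|---|
| $t_1$ | $(t_2t_3)^2$ | $(t_2+t_3)^2$ |
| $t_1+t_2$ | $t_1^4$ | $t_3^2$ |
| $s_1$ | $(t_1^2+t_1t_2+t_2^2)^2$ | $t_1t_2(t_1+t_2)$ |

All entries but the last follow directly from (5) and (6). For the last, $(\tau-1)^2\equiv s_1^2\pmod{I^4}$. Commutativity of $\Lambda/I^4$ and the Leibniz rule give $[\tau-1,I^n]\subset I^{n+3}$. Hence $\tau-1$ raises the filtration of $\mathcal W$ by at least three, and its square raises it by at least six. By (5), $h_5$ raises it by three and acts as $t_1^3+t_2^3+(t_1+t_2)^3=t_1t_2(t_1+t_2)$.

In each row the two entries are coprime nonconstant binary forms, so they are algebraically independent. Suppose $\mu\in\mathcal W$ has a nonzero leading term of degree at most $\kappa$. Weight $X,Y$ by the degrees of the two entries. The part of $P$ of lowest weight then multiplies the leading term of $\mu$ by a nonzero polynomial. It follows that
$$P(h_3^2,h_5)\mu\notin I^{4i+3j+\kappa+1}\mathcal W. \tag{7}$$
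Here each monomial is evaluated with its powers of $h_3^2$ on the left.

**Reducing modulo $K$.** Define $\pi_K:\mathcal W\to\mathbb F_2[\mathbb P_K]$ by $\lambda\mapsto\lambda[v]$. We claim that
$$\ker\pi_K\subset I^{Q}\mathcal W,\qquad Q=K/16. \tag{8}$$
This kernel is generated by the elements $\gamma-1$ for which $\gamma=\rho(w)$ fixes $[v]$. Write $\gamma v\equiv uv\pmod K$. Then $u\equiv1\pmod4$ by (4). Comparing squared lengths gives $u^2\equiv1\pmod{K/2}$, so $u\equiv1\pmod{K/4}$.

With $z=w\times v$, equation (4) now gives $z+2\,w\times z\equiv0\pmod Q$. Thus $z\equiv0\pmod Q$. Since $v$ has an odd coordinate, $w$ is a multiple of $v$ modulo $Q$. So $\gamma$ is an element of $\rho(\mathbb Z_2v)$ times a $Q$th power. The squares in $\rho(\mathbb Z_2v)$ have index two, so $\tau$ generates this group topologically. Hence $\gamma-1\in\Lambda(\tau-1)+I^Q$, proving (8).

**Evaluating on one shell.** Consider the finitely many lines through integer vectors of squared length $\varepsilon c$. Write those in the $\Gamma$-orbit of $[v]$ in $\mathbb P^2(\mathbb Z_2)$ as $\gamma'_1[v],\dots,\gamma'_n[v]$, and put $\mu=\sum_l\gamma'_l\in\mathcal W$.

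For large $K$, all the lines have distinct images in $\mathbb P_K$. Those outside the orbit remain outside it, because the orbit is compact. In particular $\pi_K\mu\ne0$. As $I$ acts nilpotently on the finite module $\mathbb F_2[\mathbb P_K]$, the element $\mu$ has a nonzero leading term. There are only seven pairs $(\varepsilon,c)$, so we can choose an absolute threshold $K_0$ and an absolute bound $\kappa$ on the degree of this term.

For $\varphi$ supported on the orbit of $[v]$, Lemma B.3 gives
$$[q^c]\,P(T_3^4,T_5^2)\theta_\varphi=\big\langle\varphi,\ \pi_K\big(P(h_3^2,h_5)\mu\big)\big\rangle .$$
By (7) and (8), some such $\varphi$ makes the right side nonzero. ∎

### B.5 Every low power of $\Delta$ is a shell sum

**Lemma B.5.** *There is an absolute constant $K_1$ with the following property. If $K\ge K_1$, $m\equiv c\pmod8$ and $1\le m\le(K/75)^2$, then $\Delta^m=\theta_{H_5\varphi}$ for some $\varphi:\mathbb P_K\to\mathbb F_2$.*

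*Proof.* Let $\mathbb F_2[\xi,\zeta]$ act on $\mathcal F_c$ by $\xi=T_3^2$ and $\zeta=T_5^2$. By Lemma B.3, the finite-dimensional space $\Theta=\{\theta_{H_5\varphi}\}=\{\zeta\theta_\varphi\}$ is a submodule.

Suppose a polynomial $S$ annihilates $\Theta$ and contains $\xi^i\zeta^j$. Then $\zeta S^2=\zeta S(\xi^2,\zeta^2)$ annihilates every $\theta_\varphi$. Lemma B.4, applied to $P=YS(X,Y^2)$, gives
$$4i+6j+3+\kappa\ge K/16.$$
For large $K$ this implies $i+j\ge K/100$, and so $2(i+j)\ge\frac32\sqrt m$. This holds for every monomial of $S$. By (NS2), $S$ annihilates $\Delta^m$.

Let $T=1,T_3,T_5,T_3T_5$ for $c=1,3,5,7$ respectively. For $F\in\mathcal F_c$, define a linear functional on $\mathbb F_2[\xi,\zeta]$ by
$$\lambda_F(S)=[q^1]\,TSF.$$
In (NS1), the class $c$ forces the parities of the two exponents to be those in $T$. Hence $F\mapsto\lambda_F$ is injective.

Suppose $\lambda_F(S)=0$ for all $F\in\Theta$. Then $\lambda_{SF}(S')=\lambda_{S'F}(S)=0$ for all $S'$, so $S$ annihilates $\Theta$. It follows that $\lambda_{\Delta^m}(S)=0$. Thus $\lambda_{\Delta^m}$ vanishes on the common kernel of the finitely many $\lambda_F$ with $F\in\Theta$, and so lies in their span. Injectivity gives $\Delta^m\in\Theta$. ∎

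### B.6 Completing the proof of Proposition 2.3

Choose a power of two $L$ with $8M^{1/3}\le L<16M^{1/3}$. Choose $\varepsilon\in\{1,2\}$ and an odd $a$ so that
$$E'=\{m\equiv a\ (\mathrm{mod}\ L):\ \varepsilon m\in E\}$$
is nonempty. Put $c=a\bmod8$. The hypothesis on $E$ gives $(\varepsilon,c)\ne(1,7)$.

Lemma B.2 gives $j\equiv c\pmod 8$ with $j=O(M^{2/3})$ and $\sum_{m\in E'}[q^m]\Delta^j=1$. Let $K$ be the least power of two with $K\ge\max(K_1,2L,75\sqrt j)$. Then $K=O(M^{1/3})$, and Lemma B.5 gives $\varphi$ with $\theta_{H_5\varphi}=\Delta^j$.

For $x\in\mathbb Z_2^3$, set $\chi(x)=\varphi(x)$ if $|x|^2\equiv\varepsilon a\pmod{\varepsilon L}$ and the first odd coordinate of $x$ is $1$ modulo 4. Set $\chi(x)=0$ otherwise. The second condition selects one vector from each pair $\pm x$, so in $\mathbb F_2$,
$$\sum_{x\in\mathbb Z^3,\ |x|^2\in E}\ \sum_{g\in\mathcal G_5}\chi(gx)=\sum_{m\in E'}[q^m]\theta_{H_5\varphi}=1 .$$

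The function $\chi$ is $K$-periodic. By Lucas's theorem it is the reduction of a sum $p$ of products $\prod_i\binom{x_i}{n_i}$ with all $n_i<K$. The congruence holds on all of $\mathbb Z_2^3$ by continuity. These products have degree less than $3K=O(M^{1/3})$. Subtracting $6p(x)$ for each $x$ does not change the parity of the sum. ∎

## C Proof that radius $O(N^{3/2})$ suffices

We use Nesterenko's multiplicity estimate [11, Theorem 3] in the following form. For every nonzero $A\in\mathbb C[X_1,X_2,X_3]$ of degree at most $n$, where $n\ge1$,
$$\operatorname{ord}_qA(E_2,E_4,E_6)\le C_2n^3, \tag{9}$$
with $C_2$ an absolute constant.

### C.1 The first shells determine all shell sums

For a real polynomial $p$ on $\mathbb R^d$ of degree at most $2N$, put
$$\Psi_p=\sum_{x\in\mathbb Z^d}p(x)\,q^{|x|^2}.$$
We claim that either $\Psi_p=0$ or $\operatorname{ord}_q\Psi_p\le C_2(6N)^3$.

Let $\vartheta=\sum_{t\in\mathbb Z}q^{t^2}$ and $D=q\,d/dq$. The monomial $\prod_ix_i^{2n_i}$ gives the series $\prod_iD^{n_i}\vartheta$, and monomials with an odd exponent give zero. The identity $\vartheta=\eta(2z)^5/(\eta(z)\eta(4z))^2$ shows that $D\vartheta/\vartheta\in M_2(\Gamma_0(4))+\mathbb CE_2$. The ring $M_*(\Gamma_0(4))[E_2]$ is closed under $D$, which raises weights by two. Therefore
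$$\Psi_p=\vartheta^d\,F(E_2),\qquad F(X)=\sum_{w+2j\le2N}F_{w,j}X^j,\qquad F_{w,j}\in M_w(\Gamma_0(4)).$$

Suppose $\Psi_p\ne0$. Let $SL_2(\mathbb Z)$ act on the coefficients of the domain $\big(\bigoplus_wM_w(\Gamma(4))\big)[X]$. Multiply the translates of $F$ over the six cosets of $\Gamma_0(4)$. The product is a nonzero element of $\mathbb C[E_4,E_6,X]$ of degree at most $6N$.

After substituting $X=E_2$, each factor is a power series in $q^{1/4}$ and so has nonnegative order. By (9), $\operatorname{ord}_qF(E_2)\le C_2(6N)^3$. Since $\vartheta$ has constant term 1, the claim follows.

### C.2 Matching the moments of a Gaussian

Suppose $\Psi_p=0$, and let $p_j$ be the homogeneous parts of $p$. Poisson summation gives, as $t\to0^+$,
$$0=\sum_xp(x)e^{-t|x|^2}=\sum_jt^{-(d+j)/2}\int p_j(x)e^{-|x|^2}dx+o(1).$$
So each of these integrals vanishes.

By §C.1, the functional $p\mapsto\int p\,e^{-|x|^2}dx$ therefore vanishes on the common kernel of the functionals $p\mapsto\sum_{|x|^2=n}p(x)$ with $0\le n\le C_2(6N)^3$. Hence it is a linear combination of them. This gives a radial stencil $k_0$ of radius $C'N^{3/2}$, where $C'=\sqrt{216\,C_2}$, such that
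$$\sum_xk_0(x)p(x)=\int p(x)e^{-|x|^2}dx\qquad\text{whenever }\deg p\le2N. \tag{10}$$

### C.3 Matching arbitrary invariant moments

The Gaussian inner product on polynomials is positive definite. Hence there is a unique rank-$r$ tensor-valued polynomial $B$ of degree at most $N$ with
$$\int B(x)\otimes x^{\otimes j}\,e^{-|x|^2}dx=A_j,\qquad0\le j\le N.$$
The $A_j$ are invariant, so uniqueness makes $B$ equivariant. It is therefore a moment kernel by [1, Theorem 2.1]; for polynomials this also follows from Weyl's first fundamental theorem for $O(d)$.

The product $k=k_0B$ is a sampled moment kernel of radius $C'N^{3/2}$. By (10), $\mathsf m_j(k)=A_j$ for all $j\le N$. This proves Theorem 2.2. ∎
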